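# Peer Audits: Exploring a Markov Decision Process without Knowing Its Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploration is a central computational difficulty in reinforcement learning. General methods for unknown features assume a structure, such as few latent states, low rank or bounded coverability. They also need resets or an oracle stronger than ordinary regression. We introduce the *peer audit*, a novelty test that needs none of these. We show that an arbitrary finite-horizon Markov decision process can be explored in polynomial time if two regression problems are efficiently learnable, at least one of them by statistical queries. The first predicts a function of the next observation from the current observation and action. The second predicts in the opposite direction. The audit resembles peer loss: it compares scores on matched pairs with scores on independently re-paired samples, and never estimates the channel between them. The result covers low-rank processes with unknown features, as well as processes of exponential rank.

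## 1 Introduction

A reinforcement learner must find its own training data, and it has no obvious labels to predict until it sees a reward. Golowich, Moitra and Rohatgi (2024b) asked when the ability to solve regression problems is enough for exploration, and which structural assumptions make exploration the harder task. Under a cryptographic assumption, they showed that a black-box regression oracle is insufficient even for Block Markov decision processes (MDPs), which have few latent states.

Rohatgi and Foster (2025) characterized exploration in Block MDPs by regression on *pairs* of observations. They then asked whether regression suffices for low-rank MDPs. They gave cryptographic evidence that regression on the current observation and action does not, and identified density ratios as a possible obstacle. This leaves open which ordinary, single-input regression algorithms suffice for exploration beyond Block MDPs.

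We give an answer that applies to every MDP. It has a parallel in the peer loss of Liu and Guo (2020), which scores a prediction against its own noisy label and subtracts the score on an independently re-paired sample. The difference retains the signal, although the noise rates are unknown. In that spirit, we view a transition as an unknown noisy channel. Statistical queries answered with zero first tell us which functions of an observation are worth predicting. We then reweight re-paired samples until they reproduce the scores of matched pairs, and call an observation novel if it receives large weights.

Our contributions are the following.

1. We give a polynomial-time algorithm for reward-free exploration and planning in any MDP whose forward and backward regression problems are efficiently learnable, one of them by statistical queries (Theorems 3 and 4). We assume no bound on rank, coverability or reachability, and use no resets.
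2. We prove a structural fact. If backward regression is learnable, a constant number of backward and forward steps gives a kernel that has polynomially bounded density outside a small mass (Theorem 1).
3. We turn this fact into a test, based on a linear program, that stops distribution shift from growing with the horizon (Theorem 2).
4. We verify the assumption for a low-rank family with unknown nonlinear features and for a family of exponential rank (Section 5).

The key lemma is proved after the conclusion. The other proofs are in the Appendix.

### 1.1 Related Work

**Exploration from Regression.** Misra et al. (2020) explore Block MDPs by learning to distinguish real transitions from re-paired ones, which is a regression on pairs. Mhammedi et al. (2023) treat low-rank MDPs with a min-max oracle. Under pushforward coverability, Amortila et al. (2024b) use an oracle for weight functions on whole transitions, and Mhammedi et al. (2024) use resets. Xie et al. (2023) and Amortila et al. (2024a) obtain sample-efficient methods under coverability, without polynomial running time. Golowich et al. (2024a) give an efficient algorithm for sparse linear MDPs, where the candidate features are known. Their *emulator*, a substitute transition model found by convex programming, is a precursor of our linear program.

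**More Recent Works.** The closest results are those of Golowich et al. (2024b) and Rohatgi and Foster (2025). The latter also show that single-input regression suffices for Block MDPs if resets are allowed. Recent work on low-rank MDPs (Huang et al., 2026; arXiv:2612.28975) and linear Bellman completeness (arXiv:2612.08768) retains a finite-dimensional linear structure.

**Peer Prediction and Other Tools.** Peer loss derives from the correlated agreement mechanism (Dasgupta and Ghosh, 2013; Shnayder et al., 2016). Using one view as a noisy label for another goes back to Blum and Mitchell (1998). Answering statistical queries with zero is a standard lower-bound device (Blum et al., 1994; Bshouty and Feldman, 2002). We also borrow alternating conditional expectations (Breiman and Friedman, 1985), the link between random walks and small-set expansion (Arora et al., 2010), and planning toward unknown states (Kearns and Singh, 2002). The duality step in Theorem 1 resembles Grothendieck–Pietsch factorization.

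## 2 Preliminaries

An MDP has a finite observation set $\mathcal X$, which may be exponentially large, $A$ actions and horizon $H$. An episode draws $x_1$ from a fixed law. At each step $h\le H$, the agent chooses $a_h$ and observes $x_{h+1}\sim P_h(\cdot\mid z_h)$, where $z_h=(x_h,a_h)$. The agent can only run episodes from the start. A *policy* is a randomized Markov policy, and a *mixture* draws a policy before the episode begins.

Fix a step $h$ and a mixture. Let $\nu$ be the law of $z_h$ and $D$ the law of $x_{h+1}$. Define
$$(Pf)(z)=\mathbb E[f(x_{h+1})\mid z_h=z],\qquad (K\beta)(x)=\mathbb E[\beta(z_h)\mid x_{h+1}=x].$$
Norms and inner products of functions are taken under $\nu$ or $D$, according to their domain. The operators $P$ and $K$ are adjoint, and both contract every $L^q$ norm. For a vector, $\|\cdot\|_{\max}$ is its largest absolute coordinate.

### 2.1 Forward and Backward Regression

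The *forward class* and the *backward class* are
$$\mathcal F_\nu=\{Pf:|f|\le1\},\qquad \mathcal B_\nu=\{K\beta:|\beta|\le1\}.$$
Episodes provide labeled samples for both. Backward regression is a form of density ratio estimation, because $K\beta$ is the ratio of the measures $(\beta\nu)P_h$ and $\nu P_h$.

Fix $W\ge4$, at least the bit length of an observation, and an integer constant $c\ge1$.

**Definition 1.** Let $\mathcal U$ be a class of $[-1,1]$-valued functions under a given input distribution.

- A *learner* receives $\varepsilon\in(0,1)$ and independent samples $(v,y)$, where $y\in\{\pm1\}$ and $\mathbb E[y\mid v]=u(v)$ for some $u\in\mathcal U$. With probability at least $2/3$, it outputs $\hat u$ with $\|\hat u-u\|_1\le\varepsilon$.
- A *statistical query (SQ) learner* receives unlabeled samples instead. It may submit functions $g$ and receive $\langle g,u\rangle$ up to error $(\varepsilon/W)^c$. It must meet the same guarantee for every valid way of answering.

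Both run in time $(W/\varepsilon)^c$. Queries and outputs are circuits with values in $[-1,1]$.

This includes the model of Kearns (1998), since any query on $(v,y)$ is a label-free term plus a correlation. Answering queries by sample averages turns an SQ learner into a learner, with a larger $c$.

**Assumption 1.** For each step there are learners for $\mathcal F_\nu$ and $\mathcal B_\nu$, and an SQ learner for one of the two. They work for every $\nu$ generated by a mixture, without being told $\nu$.

We use two routine conversions. Labels in $[-1,1]$ are randomly rounded to $\pm1$. To obtain confidence $1-\delta$, we run a learner $O(\log(1/\delta))$ times at accuracy $\varepsilon^2/8$ and select by square loss on fresh data.

### 2.2 Peer Loss

Let $\tilde Y$ be a binary label $Y$ flipped at unknown class-dependent rates $e_+$ and $e_-$. For a linear loss, the identity of Liu and Guo (2020) reads
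$$\mathbb E[g(X)\tilde Y]-\mathbb E[g(X_1)\tilde Y_2]=(1-e_+-e_-)\operatorname{Cov}(g(X),Y),$$
where the subscripts denote independent samples. When the noisy labels are balanced, the re-paired term is zero for every $g$, whatever the target and the noise. We can therefore simulate an SQ learner on re-paired data before we have any labels.

## 3 Exploration: a Peer Prediction Approach

Given an observation $x$, draw $z$ from its conditional law given $x$, and then draw a new successor $x'$ of $z$. We call $x'$ a *peer* of $x$. This Markov chain has transition operator
$$G=KP,$$
which is self-adjoint on $L^2(D)$ with eigenvalues in $[0,1]$. Moreover $\langle f,Gf\rangle=\|Pf\|_2^2$.

Sampling a peer would require a reset. However, if the peer reports $g(x')$, two regressions give its expected report $Gg(x)$.

### 3.1 Zero Answers Produce Informative Reports

We first record that learnable classes are small.

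**Lemma 1.** *For $r\in(0,1)$, each of $\mathcal F_\nu$ and $\mathcal B_\nu$ contains an $r$-net in $L^2$ of size at most $\exp((W/r)^{2c})$.*

Now fix $\varepsilon_0\in(0,1)$ and put $\tau=(\varepsilon_0/W)^c$. Run the SQ learner at accuracy $\varepsilon_0$, answer every query with its re-paired value zero, and halt it at its time bound. Do this independently $\lceil3(2W/\tau)^{2c}+3\log(1/\delta)\rceil$ times, and let $g=(g_1,\dots,g_Q)$ list all the queries. Set $\sigma=Gg$ if the SQ learner is for the backward class, and $\sigma=Kg$ otherwise.

**Lemma 2.** *With probability at least $1-\delta$, every $f$ with $|f|\le1$ satisfies*
$$\|\langle\sigma,f\rangle\|_{\max}\le\tau/2\quad\Longrightarrow\quad\|Gf\|_1\le2\varepsilon_0.\tag{1}$$

### 3.2 Distant Peers Have Bounded Dependence

Write $G^p(x,x')$ for the kernel of $G^p$, so that $G^pf(x)=\mathbb E_{x'\sim D}[G^p(x,x')f(x')]$. It is the density of a matched pair, $p$ peer steps apart, with respect to the re-paired law $D\times D$. Put
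$$p=4c+5,\qquad L(\gamma)=(64pW/\gamma)^p.$$

**Theorem 1.** [Bounded dependence] *For every $\gamma\in(0,1)$,*
$$\mathbb E_{D\times D}\big(G^p(x,x')-L(\gamma)\big)_+\le\gamma .$$

A single transition may have exponentially large density on almost all of its mass. Theorem 1 says that a constant number of peer steps removes this concentration.

## 4 Peer Audit

### 4.1 Preparing the Reports

The audit takes parameters $\kappa\ge1$ and $\alpha,\gamma\in(0,1)$. Define, in this order,
$$\theta=\frac{\alpha^2}{4\kappa},\quad \rho=\frac{\theta^{p+1}}3,\quad \gamma_0=\frac{\gamma\rho}4,\quad L=L(\gamma_0),\quad B=\frac L\rho,\quad \varepsilon_0=\frac{\rho}{4B}.$$
Obtain $\tau$ and $\sigma$ from Section 3.1, and put $\lambda=\tau/9$ and $\chi=G^p\sigma$.

Each coordinate of $\sigma$ and $\chi$ is computed by at most $2p+2$ successive regressions. Their $L^1$ errors at most add, because $P$ and $K$ are contractions. Running each at accuracy $\lambda/(Q(2p+2))$ gives estimates with
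$$\mathbb E_D\|\hat\sigma-\sigma\|_{\max}\le\lambda,\qquad \mathbb E_D\|\hat\chi-\chi\|_{\max}\le\lambda.\tag{2}$$
We call the preparation *successful* if (1) and (2) hold.

### 4.2 The Audit

**Peer samples.** To score $x$, choose $I$ uniformly from $\{1,\dots,N\}$ and set $v_I=x$. Draw all other $v_i$, and $v'_1,\dots,v'_N$, independently from $D$ using fresh episodes. The size $N$ is polynomial and is fixed in the proof of Lemma 3.

**Reweighting.** Seek weights $M_{ik}\ge0$ on the pairs $(v_i,v'_k)$ such that
$$\frac1N\sum_kM_{ik}\le2\ \text{ for all }i,\qquad \frac1N\sum_iM_{ik}\le2\ \text{ for all }k,\tag{3}$$
$$\frac1N\sum_i\Big\|\hat\chi(v_i)-\frac1N\sum_kM_{ik}\hat\sigma(v'_k)\Big\|_{\max}\le5\lambda,\tag{4}$$
$$\frac1N\sum_ie_i\le2\gamma_0,\qquad\text{where } e_i=\frac1N\sum_k(M_{ik}-L)_+.\tag{5}$$
With $M\equiv1$, the vector in (4) is a peer-loss difference: a matched score minus a re-paired score. The program reweights the second term to cancel the first.

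Solve this linear program by a fixed deterministic method, and set $M=0$ if it is infeasible. The *score* of $x$ is $e_I\in[0,2]$. Let $\bar e(x)$ be its expectation.

**Alarm.** Average $\lceil8\rho^{-2}\log(1/\theta)\rceil$ independent scores of $x$, and raise an alarm if the average exceeds $\rho/2$. Let $b(x)$ be the alarm probability.

### 4.3 Property of the Peer Audit

The weights need not resemble the true kernel $G^p$. They nevertheless give a bound on the true chain.

**Lemma 3.** *After a successful preparation, every $f:\mathcal X\to[0,1]$ satisfies*
$$\langle f,G^{p+1}f\rangle\le L\,(\mathbb E_Df)^2+\langle f,\bar e\rangle+4\varepsilon_0 .$$

**Theorem 2.** [Audit guarantee] *After a successful preparation:*

1. *$\mathbb E_D\,b\le\gamma$.*
2. *Let $\omega$ be a nonnegative measure on observation–action pairs, with mass at most one and $\omega\le\kappa B\nu$. Then $m=\omega P_h$ satisfies*
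$$\sum_x\big((1-b(x))\,m(x)-B\,D(x)\big)_+\le\alpha.$$

Thus a density bound of $\kappa B$ before the transition becomes $B$ after the audit, apart from mass $\alpha$. The spare factor $\kappa$ pays for the next choice of action.

**Why is no bound on the rank needed?** The numbers $L$ and $B$ come from Theorem 1 and are fixed before the reports are chosen. The number of reports may be far larger than $B$, but it affects only the running time.

### 4.4 Exploration with Peer Audits

Given $\varepsilon\in(0,1)$, set
$$\eta=\frac\varepsilon3,\quad \zeta=\frac{\eta}{8H},\quad T=\Big\lceil \frac{5H}{\zeta^{2}}\Big(\frac W\zeta\Big)^{2c}\Big\rceil,\quad \kappa=2HA,\quad \alpha=\frac{\eta}{4H^2},\quad \gamma=\frac{2\zeta}{T^2}.$$
Start from any fixed-action policy $\pi_0$. Round $t=1,\dots,T$ has three steps.

1. Let $\Pi_t$ choose uniformly among $\pi_0,\dots,\pi_{t-1}$, and independently replace each action by a uniform one with probability $1/(2H)$. Let $\nu_h$ and $D_h$ be its laws of $z_h$ and $x_h$.
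2. For each $h\le H$, prepare an audit for $(\nu_h,D_{h+1})$. Call its alarm probability $b_{h+1}$, and put $b_1=0$.
3. Put $V_{H+1}=b_{H+1}$. For $h=H,\dots,1$, learn a $[0,1]$-valued $F_h$ with $\|F_h-P_hV_{h+1}\|_1\le\eta/(4H\kappa B)$, and put
$$V_h(x)=b_h(x)+(1-b_h(x))\max_aF_h(x,a).$$
Let $\pi_t$ be greedy for $F_1,\dots,F_H$.

The output is $\Pi_T$. In step 3, one independent audit of $x_{h+1}$ gives an unbiased label for $V_{h+1}(x_{h+1})$. That audit is run after the episode has ended, so it requires no reset.

A round is *successful* if all its preparations and regressions succeed. Let $J_t(\pi)$ be the probability that an episode of $\pi$ raises an alarm when its observations are audited independently in round $t$.

**Lemma 4.** *In a successful round, $J_t(\pi_t)\ge\max_\pi J_t(\pi)-\eta$. Also, for all $\pi$, $h$ and $f:\mathcal X\to[0,1]$,*
$$\mathbb E^\pi f(x_h)\le B\,\mathbb E^{\Pi_t}f(x_h)+H\alpha+J_t(\pi).$$

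**Lemma 5.** *If all rounds are successful, then $J_t(\pi_t)<\eta$ for some $t\le T$.*

Together these give the main result.

**Theorem 3.** [Exploration guarantee] *Under Assumption 1, the algorithm runs in time $(WHA\log(2/\delta)/\varepsilon)^{O(c^5)}$. With probability at least $1-\delta$, simultaneously for all policies $\pi$, steps $h$ and functions $f:\mathcal X\to[0,1]$,*
$$\mathbb E^\pi f(x_h)\le C\,\mathbb E^{\Pi_T}f(x_h)+\varepsilon,\qquad C=BT=(WHA/\varepsilon)^{O(c^2)}.$$

In particular, if some policy reaches a set of observations with probability $2\varepsilon$, then $\Pi_T$ reaches it with probability at least $\varepsilon/C$.

### 4.5 Planning

**Theorem 4.** [Optimality guarantee] *Suppose the conclusion of Theorem 3 holds with accuracy $\varepsilon/(4H^2)$. Let $r_h(z)\in[0,1]$ be any mean rewards that are either efficiently computable, or observed and learnable as in Assumption 1. Then episodes of $\Pi_T$ yield an $\varepsilon$-optimal policy in polynomial time, with probability at least $1-\delta$.*

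## 5 Examples

In a Block MDP, both classes consist of functions of the latent state (and the action), so Assumption 1 concerns regression on the decoder. The two families below go beyond that setting.

**Unknown single-index features.** An observation is $(s,y)$, with a visible tag $s\in[S]$ and a vector $y$ from a finite subset of the unit ball of $\mathbb R^n$. Under action $a$, a new tag and a hidden bit $(s',j)$ are drawn from
$$\big(1-\psi(\langle w,y\rangle)\big)\,q^0+\psi(\langle w,y\rangle)\,q^1 .$$
The distributions $q^0,q^1$, the vector $w$ and the nondecreasing 1-Lipschitz link $\psi:\mathbb R\to[0,1]$ are unknown and depend on $(h,s,a)$. Then $y'\sim O_{h,s',j}$, where $O_{h,s',0}$ is arbitrary and
$$O_{h,s',1}(y)\propto e^{\langle w'_{h,s'},y\rangle}O_{h,s',0}(y).$$
These are also unknown, and all weight vectors have norm at most $R\ge1$. The rank is at most $2S$. The two emission laws have the same support, so the hidden bit cannot be decoded.

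**Proposition 5.** *This family satisfies Assumption 1 with an absolute constant $c$, and with $W$ polynomial in $n,R,S,A$ and the bit length.*

**Exponential rank.** An observation is $(s,y)\in[S]\times\{\pm1\}^n$, where $n\ge2$ and $y$ is initially uniform. Let $\varrho=n^{-1/4}$. The next vector flips each coordinate of $y$ independently with probability $(1-\varrho)/2$. Independently, $s'$ is drawn from an unknown law $q_h(\cdot\mid s,a,y)$ that is affine in $y$.

The noise operator on $y$ is invertible, so the rank is at least $2^n$. The pushforward coverability $\sum_{x'}\max_zP_h(x'\mid z)$ is at least $(1+\varrho)^n=e^{\Omega(n^{3/4})}$.

**Proposition 6.** *This family satisfies Assumption 1 with an absolute constant $c$ and $W=\mathrm{poly}(n,S,A)$.*

Theorems 3 and 4 therefore give polynomial-time algorithms for both families, with no oracle.

## 6 Conclusion and Discussion

Efficient prediction in both directions of time gives efficient exploration, provided one direction uses statistical queries. Known lower bounds indicate why both requirements appear. Golowich et al. (2024b) rule out a reduction to black-box regression under a cryptographic assumption. Rohatgi and Foster (2025) give evidence against using the forward direction alone.

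Assumption 1 is sufficient, and we do not claim that it is necessary. It fails, for example, when an observation passes a long random string unchanged to its successor. The exponent in Theorem 3 is also large. Allowing such persistent information and reducing the exponent are natural next questions.

## Proof for Lemma 3

**Feasibility.** Let $M^*=\min\{G^p,L(\lambda)\}$. Its row and column means under $D$ are at most one. By Theorem 1, $\mathbb E(M^*-L)_+\le\gamma_0$ and $\mathbb E(G^p-M^*)\le\lambda$. Since $\chi=G^p\sigma$, (2) gives
$$\mathbb E_x\big\|\hat\chi(x)-\mathbb E_{x'}[M^*(x,x')\hat\sigma(x')]\big\|_{\max}\le3\lambda.$$

Draw all $v_i,v'_k$ independently from $D$, and consider $M_{ik}=M^*(v_i,v'_k)$. Apply Hoeffding's inequality to each row conditionally on $v_i$, and to each column conditionally on $v'_k$. With high probability:

- the row and column averages are at most two;
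- every inner average in (4) is within $\lambda$ of its conditional mean, in all $Q$ coordinates;
- every $e_i$ is within $\gamma_0/2$ of its conditional mean.

Apply it again over the $v_i$. The population residuals at these points average at most $4\lambda$, and the conditional means of $e_i$ average at most $3\gamma_0/2$. Then (3)–(5) hold. By a union bound, some $N=\mathrm{poly}(L(\lambda),1/\lambda,1/\gamma_0,\log Q)$ makes the program infeasible with probability at most $\lambda$. Fix this $N$.

**A population kernel.** Let $M$ now be the output of the solver on this random sample. Let $I,J$ be independent uniform indices, and define
$$\bar M(x,x')=\mathbb E[M_{IJ}\mid v_I=x,\ v'_J=x'].$$
The pair $(v_I,v'_J)$ has law $D\times D$. Conditionally on $v_I=x$, the experiment is exactly the one that scores $x$. Hence (3) and Jensen's inequality give
$$\mathbb E_x\bar M(x,x')\le2,\qquad \mathbb E_{x'}(\bar M(x,x')-L)_+\le\bar e(x).\tag{6}$$

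The left side of (4) is at most $5\lambda$ when the program is feasible, and at most one otherwise. By Jensen's inequality again,
$$\mathbb E_x\big\|\hat\chi(x)-\mathbb E_{x'}[\bar M(x,x')\hat\sigma(x')]\big\|_{\max}\le6\lambda.$$
By (2) and (6), replacing $\hat\chi$ by $\chi$ costs at most $\lambda$, and replacing $\hat\sigma$ by $\sigma$ costs at most $2\lambda$. Therefore
$$\mathbb E_x\big\|\chi(x)-\mathbb E_{x'}[\bar M(x,x')\sigma(x')]\big\|_{\max}\le9\lambda=\tau.\tag{7}$$

**Transfer to the true chain.** Given $f:\mathcal X\to[0,1]$, put $\tilde f(x')=\mathbb E_x[f(x)\bar M(x,x')]$ and $d=G^pf-\tilde f$. By (6), $|d|\le2$. Since $G$ is self-adjoint,
$$\langle\sigma,d\rangle=\mathbb E_x\Big[f(x)\big(\chi(x)-\mathbb E_{x'}[\bar M(x,x')\sigma(x')]\big)\Big].$$
By (7), this vector has norm at most $\tau$. Applying (1) to $d/2$ gives $\|Gd\|_1\le4\varepsilon_0$. Thus
$$\langle f,G^{p+1}f\rangle\le\langle Gf,\tilde f\rangle+4\varepsilon_0=\mathbb E_{x,x'}\big[f(x)\bar M(x,x')\,Gf(x')\big]+4\varepsilon_0.$$
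Finally, use $\bar M\le L+(\bar M-L)_+$. The first term contributes $L(\mathbb E_Df)^2$, because $\mathbb E_DGf=\mathbb E_Df$. The second contributes at most $\langle f,\bar e\rangle$, by (6) and $Gf\le1$. ∎

# Appendix

## Proof for Lemma 1

Run the learner at accuracy $\varepsilon=r^2/4$. It reads at most $m=(4W/r^2)^c\le(W/r)^{2c}$ samples. Once its coins and the unlabeled points are fixed, it has at most $2^m$ possible outputs.

Take a subset of the class whose pairwise $L^1$ distances exceed $2\varepsilon$. Each member is within $\varepsilon$ of some possible output with probability at least $2/3$. No output serves two members, so the subset has size at most $\frac32\,2^m\le e^m$.

A maximal such subset is a $2\varepsilon$-net in $L^1$. Since $\|u-u'\|_2^2\le2\|u-u'\|_1$, it is an $r$-net in $L^2$. ∎

## Proof for Lemma 2

Let $\mathcal U$ be the class with an SQ learner. It is closed under negation. Fix $u\in\mathcal U$ with $\|u\|_1>\varepsilon_0$. Call a zero-answer run *blind to $u$* if all its queries satisfy $|\langle g_j,u\rangle|\le\tau$.

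For each of the targets $u$ and $-u$, consider the oracle that answers zero whenever this is valid, and exactly otherwise. Use the same coins and unlabeled samples in these two runs and the zero-answer run. If the last is blind, all three coincide. Their common output cannot be within $\varepsilon_0$ of both targets. Hence a run is blind with probability at most $2/3$.

Take a $(\tau/2)$-net from Lemma 1. By a union bound, with probability at least $1-\delta$, no net point of $L^1$ norm above $\varepsilon_0$ has all runs blind to it. Now suppose $u\in\mathcal U$ and $\|\langle g,u\rangle\|_{\max}\le\tau/2$. All runs are blind to its nearest net point, so $\|u\|_1\le\varepsilon_0+\tau/2\le2\varepsilon_0$.

In the backward case, apply this to $u=Gf$. In the forward case, apply it to $u=Pf$ and use $\|Gf\|_1\le\|Pf\|_1$. In both cases $\langle g,u\rangle=\langle\sigma,f\rangle$. ∎

## Proof for Theorem 1

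We work on the support of $D$.

**Step 1: a decomposition at each scale.** Fix $s\in(0,1)$ and let $R=(W/s)^{p-1}$. We claim that there are a function $y\ge0$ and an operator $Z\succeq0$ with
$$G\preceq\operatorname{diag}(y)+Z,\qquad \mathbb E_Dy\le s,\qquad \operatorname{tr}Z\le R,\tag{8}$$
where $\operatorname{diag}(y)$ is multiplication by $y$.

Consider the semidefinite program
$$\max\{\operatorname{tr}(G\Sigma):\ 0\preceq\Sigma\preceq I/R,\ \ \Sigma(x,x)\le1\text{ for all }x\},$$
with kernels taken relative to $D$. It is bounded and strictly feasible. By strong duality, its value equals the attained minimum of $\mathbb E_Dy+\operatorname{tr}(Z)/R$ over $y\ge0$ and $Z\succeq0$ with $G\preceq\operatorname{diag}(y)+Z$. It suffices to bound this value by $s$.

Let $\Sigma$ be feasible, and let $f$ be a centered Gaussian function with covariance kernel $\Sigma$. Then $\operatorname{tr}(G\Sigma)=\mathbb E\|Pf\|_2^2$. By adjointness,
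$$\|Pf\|_1=\max_{u\in\mathcal B_\nu}\langle f,u\rangle.$$
Take a net of radius $r=s^2/4$. The logarithm of its size is at most $(W/s)^{4c}$. Each $\langle f,u\rangle$ has variance at most $1/R$, and $\mathbb E\|f\|_2\le1$. The Gaussian maximal inequality gives
$$\mathbb E\|Pf\|_1\le r+\sqrt{2(W/s)^{4c}/R}\le2r.$$
Also $\mathbb E\|Pf\|_4^4\le\mathbb E\|f\|_4^4\le3$. Hölder's inequality now gives $\mathbb E\|Pf\|_2^2\le(2r)^{2/3}3^{1/3}\le s$, which proves (8).

**Step 2: removing a small set.** Let $\gamma'=\gamma/(2p+2)$. For each $j\ge1$, take $y_j,Z_j$ from (8) with $s=\gamma'4^{-j}$. Let
$$U=\{x:y_j(x)\le2^{-j}\text{ for all }j\}.$$
Markov's inequality gives $D(U^c)\le\gamma'$.

The operator $G_U=1_UG1_U$ has eigenvalues in $[0,1]$ and satisfies $G_U\preceq2^{-j}I+1_UZ_j1_U$. Sum this inequality over orthonormal eigenvectors with eigenvalue above $2^{1-j}$. Their number is at most
$$2^j\operatorname{tr}Z_j\le2^{j(2p-1)}(W/\gamma')^{p-1}.$$
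Grouping eigenvalues into the intervals $(2^{1-j},2^{2-j}]$ for $j\ge2$, we get
$$\mathbb E_{D\times D}\,G_U^p(x,x')^2=\operatorname{tr}G_U^{2p}\le\sum_{j\ge2}2^{2p(2-j)}\,2^{j(2p-1)}\Big(\frac W{\gamma'}\Big)^{p-1}\le16^p\Big(\frac W{\gamma'}\Big)^{p-1}.$$

**Step 3: returning to the full chain.** Entrywise, $0\le G_U^p\le G^p$. The mean of the difference is the probability that a stationary walk of $p$ steps visits $U^c$. This is at most $(p+1)\gamma'=\gamma/2$. Since $(t-\ell)_+\le t^2/\ell$ for $\ell>0$,
$$\mathbb E\big(G^p-L(\gamma)\big)_+\le\frac\gamma2+\frac{16^p(W/\gamma')^{p-1}}{L(\gamma)}\le\gamma.\qquad∎$$

## Proof for Theorem 2

Constraint (5) also holds for $M=0$, so $\mathbb E_D\bar e\le2\gamma_0$. Markov's inequality gives $\mathbb E_Db\le4\gamma_0/\rho=\gamma$.

For the second claim, Hoeffding's inequality gives $b(x)\ge1-\theta$ whenever $\bar e(x)>\rho$. Such points contribute at most $\theta\le\alpha/2$ to the sum. The remaining contribution is at most $m(S)$, where
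$$S=\{x:\bar e(x)\le\rho,\ m(x)>BD(x)\}.$$
Since $D(S)\le1/B$, Lemma 3 gives
$$\langle1_S,G^{p+1}1_S\rangle\le\frac L{B^2}+\frac\rho B+4\varepsilon_0=\frac{\theta^{p+1}}B.$$
Hölder's inequality in an eigenbasis of $G$ then yields
$$\|P1_S\|_2^2=\langle1_S,G1_S\rangle\le D(S)^{\frac p{p+1}}\,\langle1_S,G^{p+1}1_S\rangle^{\frac1{p+1}}\le\frac\theta B.$$
The assumptions on $\omega$ give $\|\omega/\nu\|_2^2\le\kappa B$. By Cauchy–Schwarz,
$$m(S)=\langle\omega/\nu,P1_S\rangle\le\sqrt{\kappa\theta}=\alpha/2.\qquad∎$$

## Proof for Lemma 4

Fix $\pi$. Let $I_h$ indicate that none of $x_1,\dots,x_h$ raises an alarm, with $I_0=1$. Put
$$\mu_h(x)=\mathbb P^\pi(x_h=x,\ I_h=1),\qquad o_h=\sum_x(\mu_h(x)-BD_h(x))_+.$$
Then $o_1=0$. The random actions of $\Pi_t$ ensure $\nu_h(x,a)\ge D_h(x)/\kappa$. Therefore
$$\omega_h(x,a):=\min\{\mu_h(x),BD_h(x)\}\,\pi_h(a\mid x)\le\kappa B\nu_h(x,a).$$
The measure $\mu_{h+1}$ is $(1-b_{h+1})\cdot\omega_hP_h$ plus a nonnegative measure of mass at most $o_h$. Theorem 2 gives $o_{h+1}\le o_h+\alpha$, so $o_h\le H\alpha$ for every $h\le H+1$. Adding the episodes that raise an alarm proves the second claim.

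For the first claim, let $\Delta_h=F_h-P_hV_{h+1}$, so $|\Delta_h|\le1$. The same decomposition gives
$$\sum_{h\le H}\mathbb E^\pi\big[I_h|\Delta_h(z_h)|\big]\le\sum_{h\le H}\big(\kappa B\|\Delta_h\|_1+H\alpha\big)\le\eta/2.$$
By the definition of $V_h$,
$$\mathbb E^\pi[I_{h-1}V_h(x_h)]\ge\mathbb P^\pi(\text{first alarm at }h)+\mathbb E^\pi[I_hV_{h+1}(x_{h+1})]+\mathbb E^\pi[I_h\Delta_h(z_h)],$$
with equality for $\pi=\pi_t$. The term $\mathbb E^\pi[I_HV_{H+1}(x_{H+1})]$ is the probability of a first alarm at $H+1$. Summing over $h$ gives
$$J_t(\pi)-\eta/2\le\mathbb EV_1(x_1)\le J_t(\pi_t)+\eta/2.\qquad∎$$

## Proof for Lemma 5

Suppose $J_t(\pi_t)\ge\eta$ in every round. By a union bound and the pigeonhole principle, there are a step $h\ge2$ and a set $\mathcal T$ of $n\ge T/H$ rounds with
$$d^t(b^t)\ge\eta/H=8\zeta\qquad(t\in\mathcal T).$$
Here $d^t$ is the law of $x_h$ under $\pi_t$, and $b^t$ is the alarm probability at step $h$ in round $t$.

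The mixture $\Pi_s$ leaves all actions unchanged with probability at least $1/2$. So for $t<s$, Theorem 2 gives $d^t(b^s)\le2T\gamma$. Define
$$f_t=b^t\prod_{s\in\mathcal T,\ s>t}(1-b^s).$$
Then $f_t\ge0$, $\sum_tf_t\le1$, and $d^t(f_t)\ge8\zeta-2T^2\gamma=4\zeta$.

Let $\nu^t$ be the law of $z_{h-1}$ under $\pi_t$. Let $\nu^*$ and $D^*$ be the averages of $\nu^t$ and $d^t$ over $\mathcal T$. At least $n/2$ indices satisfy $D^*(f_t)\le2/n$, and all sums below range over these indices.

Draw independent uniform signs $\xi_t$, and put
$$F_\xi=\sum_t\xi_tf_t,\qquad u_\xi=\sum_t\xi_t\frac{d^t}{nD^*}.$$
We have $|F_\xi|\le1$. Also $u_\xi\in\mathcal B_{\nu^*}$, because $u_\xi=K\beta$ for $\beta=\sum_t\xi_t\nu^t/(n\nu^*)$ and $|\beta|\le1$. With inner products under $D^*$,
$$\mathbb E_\xi\langle u_\xi,F_\xi\rangle=\frac1n\sum_td^t(f_t)\ge2\zeta.$$

On the other hand, every $u\in\mathcal B_{\nu^*}$ satisfies $\sum_t\langle u,f_t\rangle^2\le\sum_tD^*(f_t)^2\le2/n$. Apply the maximal inequality for Rademacher sums to a $\zeta$-net from Lemma 1:
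$$\mathbb E_\xi\langle u_\xi,F_\xi\rangle\le\zeta+\sqrt{4(W/\zeta)^{2c}/n}.$$
Hence $n\le4\zeta^{-2}(W/\zeta)^{2c}<T/H$, a contradiction. ∎

## Proof for Theorem 3

Divide the failure probability equally among the polynomially many uses of Lemma 2 and of the learners. Each uses fresh data, so all rounds succeed with probability at least $1-\delta$.

Take the round $t$ given by Lemma 5. By Lemma 4, $J_t(\pi)\le2\eta$ for every $\pi$, and therefore
$$\mathbb E^\pi f(x_h)\le B\,\mathbb E^{\Pi_t}f(x_h)+3\eta.$$
The mixture $\Pi_T$ contains $\Pi_t$ with weight $t/T\ge1/T$. This proves the inequality.

For the running time, let $Y=WHA\log(2/\delta)/\varepsilon$. The parameters are defined in the following order, without circularity.

| Quantities | Bound |
|---|---|
| $T,\ 1/\gamma,\ 1/\rho$ | $Y^{O(c)}$ |
| $L,\ B,\ 1/\varepsilon_0$ | $Y^{O(c^2)}$ |
| $1/\tau,\ 1/\lambda$ | $Y^{O(c^3)}$ |
| $Q,\ L(\lambda),\ N$ | $Y^{O(c^4)}$ |
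| Time of each regression | $Y^{O(c^5)}$ |

The values $B$ and $T$ do not depend on $\delta$. Executing $\pi_t$ only evaluates the circuits $F_h$ and calls no audit. The cost of an episode therefore does not compound across rounds. ∎

## Proof for Theorem 4

Let $\varepsilon'=\varepsilon/(4H^2)$ and $\xi=\varepsilon/(4H\kappa C)$. Put $V_{H+1}=0$. For $h=H,\dots,1$, use episodes of $\Pi_T$ to learn $F_h$ within $L^1$ distance $\xi$ of $r_h+P_hV_{h+1}$. The second term is learned after scaling by $1/H$. Clip $F_h$ to $[0,H-h+1]$ and put $V_h=\max_aF_h(\cdot,a)$.

Let $\Delta_h=F_h-r_h-P_hV_{h+1}$. Apply Theorem 3 to $\max_a|\Delta_h(\cdot,a)|/H$, and use $\nu_h(x,a)\ge D_h(x)/\kappa$. For every $\pi$,
$$\mathbb E^\pi|\Delta_h(z_h)|\le\kappa C\xi+H\varepsilon'=\frac{\varepsilon}{2H}.$$
Telescoping shows that every policy has value at most $\mathbb EV_1(x_1)+\varepsilon/2$. It also shows that the greedy policy has value at least $\mathbb EV_1(x_1)-\varepsilon/2$. ∎

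## Proof for Proposition 5

**The targets.** For fixed $(s,a)$, a forward target is an affine function of $\psi(\langle w,y\rangle)$. For fixed $s'$, a backward target is an affine function of $\mathbb P(j=1\mid s',y')$, which is constant or a shifted sigmoid of $\langle w',y'\rangle$. Both slopes have absolute value at most two.

After possibly negating the weight vector, each piece thus has the form $u=\tilde\psi(\langle w,y\rangle)$, with $\tilde\psi:[-R,R]\to[-1,1]$ nondecreasing and 2-Lipschitz. Extend $\tilde\psi$ with slope one outside this interval. Each $t\in[-1,1]$ equals $\tilde\psi(k_t)$ for some $|k_t|\le R+2$, and
$$(u-t)\cdot2(\langle w,y\rangle-k_t)\ge(u-t)^2.$$
Let $\varphi$ place $(y,1)/\sqrt2$ in a separate block of coordinates for each piece. Then $\|\varphi\|_2\le1$. For every $t$, there is a vector $w_t$ of norm at most $R'=O(R\sqrt{SA})$ such that
$$(u-t)\langle w_t,\varphi\rangle\ge(u-t)^2.\tag{9}$$

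**The SQ learner.** We use level-set boosting (Globus-Harris et al., 2023). Put $\Delta=\varepsilon^2/R'$. Start from $\hat u=0$, and keep its values on a grid of mesh at most $\Delta^2/32$.

For each grid value $t$, let $m_t=\mathbb E[(u-t)\varphi\,1\{\hat u=t\}]$. Queries and unlabeled samples give estimates with $\sum_t\|\hat m_t-m_t\|_2\le\Delta/4$. By (9),
$$\sum_t\|m_t\|_2\ge\|u-\hat u\|_2^2/R'.$$
If $\sum_t\|\hat m_t\|_2\le3\Delta/4$, then $\|u-\hat u\|_2\le\varepsilon$ and we stop.

Otherwise, define $g=\langle\hat m_t/\|\hat m_t\|_2,\varphi\rangle$ on $\{\hat u=t\}$, with $g=0$ there if $\hat m_t=0$. Then $|g|\le1$ and $\langle u-\hat u,g\rangle\ge\Delta/2$. Adding $\Delta g/2$ to $\hat u$ lowers the squared error by at least $\Delta^2/4$. Clipping and rounding raise it by at most $\Delta^2/8$. So there are at most $8/\Delta^2$ updates. ∎

## Proof for Proposition 6

Let $\mathsf T$ be the noise operator with correlation $\varrho$. If $|f|\le1$, truncating the Fourier expansion of $\mathsf Tf$ at degree $j$ changes it by at most $\varrho^{j+1}$ in uniform $L^2$. Given $\varepsilon'\le1/S$, take the least $j\ge0$ with $\varrho^{j+1}\le\varepsilon'$. There are at most $2n^{j+1}\le2n/\varepsilon'^4$ monomials of degree at most $j+1$. Under every mixture, the vector $y$ remains uniform.

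**Forward class.** For fixed $(s,a)$,
$$Pf=\sum_{s'}q_h(s'\mid s,a,y)\,\mathsf Tf(s',\cdot)(y).$$
This is within $S\varepsilon'$ in uniform $L^2$ of a polynomial of degree $j+1$ whose coefficient vector has norm at most two. Since $\nu(s,y,a)\le2^{-n}$, the total error in $L^2(\nu)$ is at most $S\sqrt{SA}\,\varepsilon'$. Norm-constrained least squares on these monomials is therefore a learner.

**Backward class.** For fixed $s'$,
$$D(s',\cdot)=2^{-n}\mathsf T\phi,\qquad (D\cdot K\beta)(s',\cdot)=2^{-n}\mathsf T\phi',$$
where $\phi(y)=2^n\sum_{s,a}\nu(s,y,a)q_h(s'\mid s,a,y)$, and $\phi'$ has an extra factor $\beta(s,y,a)$ in the sum. Thus $|\phi'|\le\phi\le1$.

The low-degree Fourier coefficients of $\mathsf T\phi$ can be estimated from unlabeled samples. Those of $\mathsf T\phi'$ are statistical queries. Output the ratio of the two estimates, clipped to $[-1,1]$, and output zero where the estimated denominator is not positive.

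The $L^1(D)$ error is at most three times the sum, over $s'$, of the uniform $L^1$ errors of these estimates. This is $O(S\varepsilon')$. Taking $\varepsilon'=\varepsilon/\mathrm{poly}(S,A)$ completes the proof. ∎
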